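\documentclass{article}

\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\ex}{\mathbb E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\LL}{ll}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Val}{Val}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}

\title{Second-order Chaining: Adversarial Guarantees and\\
Optimal Fast Rates for Large Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
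Second-order regret bounds allow an online learner to be safe against
adversaries and fast on data that satisfy a Bernstein condition. For large
classes the known algorithms with such bounds have suboptimal guarantees, because
they do not chain. We give an explicit algorithm that takes only a prior on
experts and, on every individual sequence, attains the majorizing measure
integral around every comparator, cut off at its own second-order term. It is
given no cover and no metric. For classes of polynomial sequential fat-shattering
dimension it attains the optimal worst-case rate and the optimal rate for every
Bernstein exponent at once, without logarithmic factors (one critical growth
exponent excepted). The data may be dependent and the model misspecified. For
Littlestone dimension $d$ it attains a second-order refinement of the optimal
$O(\sqrt{dT})$ regret. Finally, we show that stochastic fast rates imply
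second-order bounds: any family of estimators for a well-specified noise model
yields a prior that turns their risks into individual-sequence guarantees. This
determines the best second-order bound of every class of predictors up to one
logarithmic factor and a doubly logarithmic tuning term.
\end{abstract}

\section{Introduction}

We study online learning with full information. The learner acts for $T$ rounds,
and its regret $R_T^f$ is the amount by which its cumulative loss exceeds that of
a comparator $f$. We want the regret to be of minimax order when an adversary
chooses the data, and much smaller when the data come from a benign distribution.

Second-order bounds are the standard way to get both
\citep{GSE14,squint,metagrad}. For example, Squint guarantees
\begin{equation}\label{eq:squint}
R_T^f=O\Big(\sqrt{V_T^fK}+K\Big),\qquad K=-\ln\pi(f)+\ln\ln T,
\end{equation}
where $\pi$ is a prior on experts and $V_T^f$ is the sum of the squared
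instantaneous regrets. \citet{KGE16} proved that such a bound yields regret
$K^{\frac1{2-\kappa}}T^{\frac{1-\kappa}{2-\kappa}}$ under a Bernstein condition
with unknown exponent $\kappa$. For finite and parametric classes this matches
statistical learning up to logarithms. For classes of polynomial entropy they
expected their rates to be suboptimal, and named the obstacle: exponential weights
does not exploit chaining.

Chaining has entered online learning in two ways. One line of work builds
algorithms from a hierarchy of nets or a wavelet basis that is fixed in advance
\citep{CBL99,GG15,CGGG17,LGW26,DDFS26}. The other bounds the value of the game
through the minimax theorem \citep{RST15,RS14}. The second line gave the optimal
$O(\sqrt{dT})$ regret for Littlestone dimension $d$ \citep{ABDMNY21} and bounds by
sequential majorizing measures \citep{BDR21}, but these proofs are not
constructive and the bounds are not localized. Closest to our aim, \citet{FRS15}
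show by a minimax argument that an entropy integral localized around a predictable
sequence is achievable in supervised learning, with worst-case covering numbers
and extra logarithmic factors.

We show that a prior is all one needs in order to chain. Our algorithm,
\emph{Chained Squint}, replaces \eqref{eq:squint} by
\begin{equation}\label{eq:intro}
R_T^f=O\Big(\int_0^\sigma\sqrt{K_T^f(\varepsilon)}\,d\varepsilon+K_T^f(\sigma)\Big)
\qquad\text{whenever }V_T^f\le\sigma^2\le T.
\end{equation}
Up to a doubly logarithmic term, $K_T^f(\varepsilon)$ is minus the logarithm of
the prior mass within distance $\varepsilon$ of $f$, in an empirical metric that
is known only after the last round (Theorem~\ref{thm:main}). The integral is the
one that governs suprema of Gaussian processes \citep{Tal87}. From it we obtain
the optimal rates for nonparametric classes under every Bernstein condition
(Theorems~\ref{thm:stoch} and~\ref{thm:rates}). We also prove a converse to the
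implication of \citet{KGE16}: fast stochastic rates, however obtained, can be
converted into second-order bounds for individual sequences
(Theorem~\ref{thm:converse}).

Section~\ref{sec:setup} describes the two settings and states the results.
Section~\ref{sec:examples} gives examples. Section~\ref{sec:proof} presents the
algorithm and proves the main theorem. The remaining proofs are in the appendices.

\section{Setup}\label{sec:setup}

The horizon $T\ge2$ is known. We write $\mu[u]$ for the mean of a function $u$
under a finitely supported distribution $\mu$. Whenever an expectation is taken,
the advice and the choices involved are assumed to be measurable.

\subsection{Hedge Setting}\label{sec:hedge}

Let $\Z$ be a set of outcomes. We identify an action with its loss function, so
the action set $\A$ consists of functions $\Z\to[0,1]$. We assume that $\A$ is
totally bounded in the supremum norm. This serves only to provide approximate
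saddle points, and no bound depends on it quantitatively. In particular, $\A$ may
be any finite set.

The learner has a set $\HH$ of experts with a prior $\pi$. In round $t$ each
expert $h$ announces a function $h_t:\Z\to[0,1]$. This function need not belong to
$\A$, and may depend on anything the learner knows at that time. The learner plays
a finite mixture $w_t$ of actions. The environment then reveals an outcome. It is
convenient to allow a finitely supported distribution $\mu_t$ on $\Z$, a single
outcome being a point mass. For a comparator $f=(f_1,\dots,f_T)\in\A^T$ let
\[
r_t^f=\mu_t[w_t-f_t],\qquad R_T^f=\sum_{t=1}^Tr_t^f,\qquad
V_T^f=\sum_{t=1}^T(r_t^f)^2 .
\]
By a \emph{class} $\F$ in this setting we mean $\F=\A$, viewed as constant
comparators. Statistical learning is the case $\Z=\X\times\mathcal Y$, where the
learner commits to a mixture of hypotheses before it sees the covariate.

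\subsection{Prediction Setting}\label{sec:pred}

Here the learner first sees a covariate $x_t\in\X$ and the experts' predictions
$h_t\in[0,1]$, which depend on $x_t$ and the past. It predicts $a_t\in[0,1]$ and
receives a convex $1$-Lipschitz loss $\ell_t$. A comparator is any $f\in[0,1]^T$,
and $r_t^f=\ell_t(a_t)-\ell_t(f_t)$. A class $\F$ consists of functions
$\X\to[0,1]$, with $f_t=f(x_t)$. Randomized binary classification is the case
$\ell_t(a)=|a-y_t|$ with $y_t\in\{0,1\}$.

This reduces to the previous setting. Take $\Z=\{0,1\}$ and identify $a\in[0,1]$
with the function $z\mapsto|a-z|$. For a subgradient $\ell_t'\in[-1,1]$ at $a_t$,
let $\mu_t(0)=(1+\ell'_t)/2$. The instantaneous regret of
Section~\ref{sec:hedge} is then $\ell_t'(a_t-f_t)\ge r_t^f$.

\subsection{Complexity of a Comparator}

In each round the algorithm also produces a \emph{ghost outcome} $\nu_t$, a
finitely supported distribution on $\Z$. Let $m_t=(\mu_t+\nu_t)/2$ and
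\[
d_T(f,h)^2=\sum_{t=1}^Tm_t\big[(h_t-f_t)^2\big].
\]
In the prediction setting the ghost plays no role in this metric:
$d_T(f,h)^2=\sum_t(h_t-f_t)^2$. With $\LL(x)=1+\ln(1+\log_2x)$ for $x\ge1$, define
\[
K_T^f(\varepsilon)=-\ln\pi\{h:d_T(f,h)\le\varepsilon\}+\LL(\sqrt T/\varepsilon),
\qquad 0<\varepsilon\le\sqrt T .
\]

We also use a version indexed by learning rates. Let $\E$ be the set of integer
powers of two in $[T^{-1/2},T]$. Throughout, $\theta,\bar\theta$ and $\eta$ range
over $\E$, and $\eta\le1$. Let $\psi(s)=\min\{s^2,1\}+2(|s|-1)_+$ be the Huber
function. It is even and convex, and
\begin{equation}\label{eq:huber}
\psi(s)\le s^2,\qquad \psi(2s)\le4\psi(s),\qquad 2|s|\le\psi(s)+1 .
\end{equation}
For a distribution $\rho$ on $\HH$ put
\[
F_\theta(\rho)=\ex_{h\sim\rho}\sum_{t=1}^Tm_t\big[\psi(\theta(h_t-f_t))\big]
+\KL(\rho\|\pi),
\qquad \Phi_T^f(\theta)=\inf_\rho F_\theta(\rho).
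\]
If $\rho$ is $\pi$ conditioned on the ball of radius $\varepsilon$ around $f$, then
\begin{equation}\label{eq:ball}
\Phi_T^f(\theta)\le F_\theta(\rho)\le\theta^2\varepsilon^2+K_T^f(\varepsilon).
\end{equation}
The cost of a chain that starts at learning rate $\eta$ is
\[
\Gamma_T^f(\eta)=\frac{\LL(\eta\sqrt T)}{\eta}+\min_{\bar\theta\ge\eta}
\Big\{\sum_{\eta\le\theta\le\bar\theta}\frac{\Phi_T^f(\theta)}{\theta}
+\frac T{\bar\theta}\Big\}.
\]

For whole classes we use the \emph{sequential fat-shattering dimension}
$\fat_\beta(\F)$ \citep{RST15}. Label each internal node of a complete binary tree
by a point $x$ of the domain of $\F$ and a number $s$. The tree is
$\beta$-shattered if for every path some $f\in\F$ has $f(x)\ge s+\beta/2$ wherever
the path turns right and $f(x)\le s-\beta/2$ wherever it turns left. Then
$\fat_\beta(\F)$ is the largest depth of a $\beta$-shattered tree. It is at most
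the binary logarithm of the $\beta$-packing number in the supremum norm.

\subsection{Stochastic Assumption}

Let $\G_{t-1}$ be the history of the first $t-1$ rounds and fix a comparator
$f^*$ in the class. In the Hedge setting the excess losses are
$\Delta_t^a=\mu_t[a-f^*]$ for $a\in\A$. In the prediction setting they are
$\Delta_t^a=\ell_t(a(x_t))-\ell_t(f^*(x_t))$ for measurable $a:\X\to[0,1]$. We use
the Bernstein condition \citep{BM06} in the conditional form of \citet{KGE16}.

\begin{condition}\label{cond}
Let $B>0$ and $\kappa\in[0,1]$. The data are \emph{$(B,\kappa)$-Bernstein} if,
almost surely for all $t$ and $a$,
\[
\ex[\Delta_t^a\mid\G_{t-1}]\ge0\quad\text{and}\quad
\ex[(\Delta_t^a)^2\mid\G_{t-1}]\le B\,\ex[\Delta_t^a\mid\G_{t-1}]^\kappa .
\]
\end{condition}

Independence is not required. In the Hedge setting $f^*$ only has to be best in
its class. In the prediction setting it has to be a Bayes predictor.

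\subsection{Main Results}

Chained Squint is defined in Section~\ref{sec:alg}. Its only parameters are $T$
and $\pi$.

\begin{theorem}[Second-order chaining]\label{thm:main}
In either setting, for every prior, every sequence of data, every comparator $f$
and every $\eta$, Chained Squint satisfies
\begin{equation}\label{eq:sum}
R_T^f\le\frac\eta{16}V_T^f+110\,\Gamma_T^f(\eta).
\end{equation}
Moreover, there is an absolute constant $C$ such that for every $\sigma>0$ with
$V_T^f\le\sigma^2\le T$ and every $\alpha\in[0,\sigma]$,
\begin{equation}\label{eq:int}
R_T^f\le C\Big(\alpha\sqrt T+\int_\alpha^\sigma\sqrt{K_T^f(\varepsilon)}\,
d\varepsilon+K_T^f(\sigma)\Big).
\end{equation}
\end{theorem}

Only the prior mass near $f$ matters. The other experts may form an arbitrarily
large set. Averaging two priors adds at most $\ln2$ to the smaller of their values
of $K_T^f$ and of $\Phi_T^f$, so guarantees for different priors can be combined.

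Let $\zeta(\eta)=\max_{0\le m\le1}(2B\eta m^\kappa-m)$. For $\kappa<1$ this is at
most $(2B\eta)^{1/(1-\kappa)}$. For $\kappa=1$ it is zero when $2B\eta\le1$.

\begin{theorem}[Adaptation]\label{thm:stoch}
Under Condition~\ref{cond}, for every prior and every $\eta$,
\[
\ex[R_T^{f^*}]\le220\,\ex[\Gamma_T^{f^*}(\eta)]+T\zeta(\eta),
\]
and with probability at least $1-\delta$,
$R_T^{f^*}\le220\,\Gamma_T^{f^*}(\eta)+T\zeta(\eta)+\ln(1/\delta)/\eta$.
\end{theorem}

\begin{theorem}[Optimal rates]\label{thm:rates}
In either setting, suppose that $\fat_\beta(\F)\le A\beta^{-p}$ for all $\beta>0$,
where $p>0$. There is a prior, independent of $B$ and $\kappa$, with which Chained
Squint has the following guarantees.
\begin{enumerate}
\item On every sequence, $\sup_{f\in\F}R_T^f$ is $O(\sqrt T)$ if $p<2$ and
$O(T^{1-1/p})$ if $p>2$.
\item If $p<2$ and Condition~\ref{cond} holds, then
\[
\ex[R_T^{f^*}]=O\Big(T^{1-\frac2{4-2\kappa+\kappa p}}\Big),
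\]
and with probability at least $1-\delta$,
\[
R_T^{f^*}=O\Big(T^{1-\frac2{4-2\kappa+\kappa p}}
+\big(\ln\tfrac1\delta\big)^{\frac1{2-\kappa}}T^{\frac{1-\kappa}{2-\kappa}}\Big).
\]
\end{enumerate}
The constants depend only on $A,p,B,\kappa$. In the worst case over such classes,
the rates in part~1 and the expected rate in part~2 are optimal, even for i.i.d.\
data and known $\kappa$. For $p>2$ the rate $T^{1-1/p}$ is optimal for every
$\kappa$.
\end{theorem}

Under the stronger assumption of entropy $\beta^{-p}$ in the supremum norm, the
bound for continuous models of \citet{KGE16} has exponent
$1-\frac1{(p+1)(2-\kappa)}$. For Lipschitz functions on an interval, where $p=1$,
it runs from $T^{3/4}$ at $\kappa=0$ to $T^{1/2}$ at $\kappa=1$.
Theorem~\ref{thm:rates} gives $T^{1/2}$ and $T^{1/3}$.

Our last result needs no growth condition. In the prediction setting, the
\emph{location model} at level $\theta$ has a fixed covariate sequence $x$,
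revealed one point at a time, and losses
\[
\ell_t(a)=|a-y_t|,\qquad y_t=f_t+\xi_t/\theta,
\]
with independent standard Laplace variables $\xi_t$. It is well specified, and it
satisfies the Bernstein condition with $\kappa=1$ and $B=3/\min\{\theta,1\}$. Let
$\Risk_\theta(E;x,f)$ be the expected regret to $f$ of a learner $E$ in this
model. For a class $\F$, let $\Risk_\theta(\F)$ be its minimax value over $x$ and
$f\in\F$. Let $\Val_\eta(\F)$ be the minimax value of
$\sup_{f\in\F}(R_T^f-\frac\eta{16}V_T^f)$ over all individual sequences.

\begin{theorem}[Fast rates imply second-order bounds]\label{thm:converse}
For any learners $(E_\theta)_{\theta\in\E}$ there is a prior such that, for all
$x$, $f$ and $\eta$ and all loss sequences,
\begin{equation}\label{eq:converse}
\Gamma_T^f(\eta)\le4\sum_{\theta\ge\eta}\Risk_\theta(E_\theta;x,f)
+\frac{11\LL(\eta\sqrt T)}\eta .
\end{equation}
Consequently, for every class $\F$ and an absolute constant $C$,
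\begin{equation}\label{eq:sandwich}
\frac12\max_{\theta\ge\eta}\Risk_\theta(\F)\le\Val_\eta(\F)\le
C\Big(\sum_{\theta\ge\eta}\Risk_\theta(\F)+\frac{\LL(\eta\sqrt T)}\eta\Big),
\end{equation}
and Chained Squint with a single prior attains the upper bound for all $\eta$.
\end{theorem}

The sum has $O(\ln T)$ terms. It is of the order of its first term when the risks
decay polynomially in $\theta$. The learners $E_\theta$ need no robustness of
their own. Since \eqref{eq:converse} holds separately for each $x$ and $f$, any
adaptation of theirs to the smoothness of $f$ or to the geometry of the covariates
carries over to adversarial losses.

\section{Examples}\label{sec:examples}

\subsection{Hedge Setting: Finitely Many Experts}

If $f$ is one of the experts, every ball around it has mass at least $\pi(f)$.
With $\alpha=0$ and $\sigma^2=\max\{1,V_T^f\}$, the bound \eqref{eq:int} gives
\eqref{eq:squint}. So chaining costs only a constant factor when the experts have
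no structure.

\subsection{Prediction Setting: Finite Sequential Dimensions}

The next lemma turns combinatorial dimensions into prior mass. The prior is
constructed in Appendix~\ref{app:fat}.

\begin{lemma}\label{lem:fat}
Suppose that $P(\alpha)=\sum_{i\ge0}\fat_{2^i\alpha}(\F)$ is finite for all
$\alpha>0$. In the prediction setting there is a prior such that, for all
covariate sequences, all $f\in\F$ and all $\varepsilon\in(0,\sqrt T]$,
\[
K_T^f(\varepsilon)\le20\,P\Big(\frac\varepsilon{10\sqrt T}\Big)
+O\big(\LL(\sqrt T/\varepsilon)\big).
\]
\end{lemma}

Subadditivity of the square root gives
$\int_a^1\sqrt{P}\le2\int_a^1\sqrt{\fat_\beta(\F)}\,d\beta$. So \eqref{eq:int} with
$\sigma=\sqrt T$ yields
\[
\sup_{f\in\F}R_T^f=O\Big(\sqrt T+\inf_{0\le a\le1}\Big\{aT+\sqrt T\int_a^1
\sqrt{\fat_\beta(\F)}\,d\beta\Big\}\Big).
\]
This is a constructive version of the logarithm-free bound of \citet{BDR21}, up to
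the additive $\sqrt T$.

For a binary class of Littlestone dimension $1\le d\le T$ the lemma gives
$K_T^f(\varepsilon)=O(d\ln(e\sqrt T/\varepsilon))$. Taking
$\sigma^2=\max\{V_T^f,d\}$ we find
\[
R_T^f=O\Big(\sqrt{d\,V_T^f\ln(eT/V_T^f)}+d\ln(eT/d)\Big).
\]
The right-hand side is always $O(\sqrt{dT})$, the optimal rate of
\citet{ABDMNY21}.

\subsection{Prediction Setting: Square Loss}

Let $\ell_t(a)=\frac12(a-y_t)^2$ with arbitrary $y_t\in[0,1]$. The instantaneous
regret equals $r-\frac12(a_t-f_t)^2\le r-\frac12r^2$, where
$r=\ell_t'(a_t-f_t)$. Applying \eqref{eq:sum} to these linearized regrets shows
that the regret is at most $110\,\Gamma_T^f(1)$ on every sequence. If
$\fat_\beta(\F)=O(\beta^{-p})$ with $p<2$, this is $O(T^{p/(p+2)})$ by
\eqref{eq:gammapoly}. This is the minimax exponent of \citet{RS14}, attained
without logarithmic factors by an algorithm that is not told that the loss is
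curved.

\subsection{Prediction Setting: Tsybakov Noise}

Let the experts be fixed functions and let the covariates be i.i.d.\ with law $Q$.
Suppose only that
\[
-\ln\pi\{h:\|h-f^*\|_{L_2(Q)}\le\alpha\}\le A\alpha^{-p}
\quad\text{for }0<\alpha\le1,
\]
with $p<2$. Conditioning $\pi$ on this fixed ball gives
$\ex[\Phi_T^{f^*}(\theta)]\le\theta^2\alpha^2T+A\alpha^{-p}$. Hence
\eqref{eq:phipoly} holds in expectation, and so does the rate of
Theorem~\ref{thm:rates}. No sequential complexity is needed. For classifiers with
$L_1(Q)$ entropy exponent $p/2$, the regret per round is the rate of
\citet{Tsy04} under his margin condition.

\section{Proof of Main Result}\label{sec:proof}

A chaining argument writes $f$ as a coarse approximation plus increments between
finer and finer approximations. We learn each increment separately, as
\citet{CBL99} and \citet{GG15} do. We cannot list the short increments in advance,
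because the metric is unknown. So we offer the learner all pairs of experts, clip
their differences, and let a quadratic penalty remove the pairs that drift apart.
Priors and posteriors on pairs appear in the batch bounds of \citet{AB07}.

\subsection{The Algorithm}\label{sec:alg}

Number the elements of $\E$ in increasing order by $i=0,1,\dots$, and give the
$i$-th one the weight $\gamma(\theta)=\frac1{(i+1)(i+2)}$. The weights sum to at
most one, and
\begin{equation}\label{eq:gamma}
-\ln\gamma(\theta)\le2\LL(\theta\sqrt T).
\end{equation}
For each $\theta$ the algorithm keeps a distribution $P_t^\theta$ on pairs of
experts and a null symbol, starting from
$P_1^\theta=\frac12\pi\otimes\pi+\frac12\delta_\emptyset$. For each $\eta$ and $h$
it keeps a number $W_t(\eta,h)$, starting from $1$. Let $\clip_b$ denote pointwise
truncation to $[-b,b]$. Round $t$ has four steps.

\begin{enumerate}
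\item \emph{Links.} Let $u_t^\theta(g,h)=\clip_{1/\theta}(g_t-h_t)$ and
$u_t^\theta(\emptyset)=0$. Form the functions
$c_t^\theta=\ex_{q\sim P_t^\theta}u_t^\theta(q)$.

\item \emph{Chains.} Let $e_t(\eta,h)=h_t+\sum_{\theta\ge\eta}c_t^\theta$. Let
$v_t$ be the average of these functions with weights proportional to
$\eta\,\gamma(\eta)W_t(\eta,h)\,\pi(dh)$.

\item \emph{Action.} Choose a mixture $w_t$ and a ghost outcome $\nu_t$ such that
\begin{equation}\label{eq:saddle}
w_t(z)-v_t(z)\le\nu_t[a-v_t]+\tfrac1T\qquad\text{for all }z\in\Z,\ a\in\A,
\end{equation}
and play $w_t$.

\item \emph{Update.} Put $L_t(u)=\mu_t[u]-\nu_t[u]$ and
$\lambda_t=\mu_t[w_t]-\inf_{a\in\A}\nu_t[a]-\frac1T$. With
$s(q)=\frac\theta8L_t(u_t^\theta(q))$, set
\begin{align*}
P_{t+1}^\theta(dq)&\propto\big(1-s(q)-s(q)^2\big)P_t^\theta(dq),\\
W_{t+1}(\eta,h)&=\Big(1+\frac\eta{48}\big(\lambda_t-L_t(e_t(\eta,h))\big)\Big)
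W_t(\eta,h).
\end{align*}
\end{enumerate}

Step~3 asks for an approximate saddle point of the bounded payoff $a(z)-v_t(z)$.
To see that one exists, replace $\A$ by a fine finite net $a_1,\dots,a_n$. The
vectors $(a_i(z)-v_t(z))_{i\le n}$ form a bounded subset of $\mathbb R^n$, so
finitely many $z$ approximate them all. Now apply von Neumann's theorem to the
resulting matrix.

In the prediction setting step~3 has a closed form. Let
$a^\circ=\frac12(1+v_t(0)-v_t(1))$ and predict its projection onto $[0,1]$. Take
$\nu_t=\delta_0$ if $a^\circ<0$, $\nu_t=\delta_1$ if $a^\circ>1$, and $\nu_t$
uniform otherwise. With $N$ experts a round then takes $O(N^2\ln T)$ operations.

The updates are variants of Prod \citep{CMS07}, and the weights in step~2 are
those of \citet{squint}. Step~3 is akin to the substitution step of \citet{Vovk98}
and to the constraint reduction of \citet{CO18}. It takes the place of the
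sequential symmetrization of \citet{RST15}.

We will use
\begin{equation}\label{eq:L}
|L_t(u)|\le2m_t[|u|],\qquad L_t(u)^2\le4m_t[u^2],
\end{equation}
the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and the Donsker--Varadhan
inequality $\ln\ex_Pe^X\ge\ex_QX-\KL(Q\|P)$. Until Section~\ref{sec:bern} the data
and $f$ are fixed. For a distribution $\rho$ on $\HH$ write
\[
\Lambda(\rho)=\ex_{h\sim\rho}\sum_{t=1}^TL_t(h_t-f_t).
\]

\subsection{A Single Link}

Let $y_t^\theta=L_t(c_t^\theta)$ and
$Y^\theta=\sum_t\big(y_t^\theta+\frac\theta8(y_t^\theta)^2\big)$. The next lemma
says that a link captures the gain from refining one approximation to the next,
and also pays for its own squares.

\begin{lemma}\label{lem:link}
For every $\theta$ we have $Y^\theta\le6/\theta$. For all distributions
$\rho,\rho'$ on $\HH$,
\[
Y^\theta\le\Lambda(\rho')-\Lambda(\rho)
+\frac{8F_\theta(\rho)+8F_{2\theta}(\rho')+6}\theta .
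\]
\end{lemma}

\begin{proof}
Write $s_t(q)$ for $s(q)$ in round $t$. Then $|s_t|\le\frac14$, and the mean of
$s_t$ under $P_t^\theta$ is $\bar s_t=\theta y_t^\theta/8$. By Jensen's
inequality the normalizer in round $t$ is at most
$1-\bar s_t-\bar s_t^2\le e^{-\bar s_t-\bar s_t^2}$. The product of the
normalizers equals $\ex_{P_1^\theta}\prod_t(1-s_t-s_t^2)$, and
$\ln(1-s-s^2)\ge-s-3s^2$ for $|s|\le\frac14$. By Donsker--Varadhan, every $Q$
satisfies
\[
\sum_t(\bar s_t+\bar s_t^2)\le\ex_Q\sum_t(s_t+3s_t^2)+\KL(Q\|P_1^\theta).
\]
Multiplying by $8/\theta$ gives
\begin{equation}\label{eq:linkraw}
Y^\theta\le\ex_{q\sim Q}\sum_t\Big(L_t(u_t^\theta(q))
+\frac{3\theta}8L_t(u_t^\theta(q))^2\Big)+\frac8\theta\KL(Q\|P_1^\theta).
\end{equation}
The choice $Q=\delta_\emptyset$ proves the first claim, since $8\ln2\le6$.

For a pair $(g,h)$ let $b=g_t-h_t$. Clipping changes $b$ by $(|b|-1/\theta)_+$. So
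by \eqref{eq:L} the summand in \eqref{eq:linkraw} is at most
\[
L_t(b)+\frac1\theta m_t\Big[2(\theta|b|-1)_++\tfrac32\min\{\theta^2b^2,1\}\Big]
\le L_t(b)+\frac3{2\theta}m_t[\psi(\theta b)].
\]
By convexity and \eqref{eq:huber},
\[
\psi(\theta b)\le\tfrac12\psi(2\theta(g_t-f_t))+2\psi(\theta(h_t-f_t)).
\]
Now take $Q=\rho'\otimes\rho$. Then
$\ex_Q\sum_tL_t(b)=\Lambda(\rho')-\Lambda(\rho)$ and
$\KL(Q\|P_1^\theta)=\ln2+\KL(\rho'\|\pi)+\KL(\rho\|\pi)$, which proves the second
claim.
\end{proof}

\subsection{Joining the Links}

\begin{lemma}\label{lem:chain}
In either setting, for all $\eta\le\bar\theta$ and all distributions $\rho_\theta$
on $\HH$,
\[
R_T^f-\frac\eta{16}V_T^f\le
72\sum_{\eta\le\theta\le\bar\theta}\frac{F_\theta(\rho_\theta)}\theta
+\frac{110\LL(\eta\sqrt T)}\eta+\Lambda(\rho_{\bar\theta}).
\]
\end{lemma}

\begin{proof}
Let $S_t(\eta,h)=\lambda_t-L_t(e_t(\eta,h))$. We have $|\lambda_t-L_t(h_t)|\le3$
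and $\sum_{\theta\ge\eta}|y_t^\theta|\le4/\eta$. Hence
$\frac\eta{48}|S_t|\le\frac7{48}$, and all $W_t$ are positive.

Averaging \eqref{eq:saddle} over $z\sim\mu_t$ gives $\lambda_t\le L_t(v_t)$. By the
choice of weights in step~2, the change of
$\sum_\eta\gamma(\eta)\ex_\pi W_t(\eta,h)$ in round $t$ is a positive multiple of
$\lambda_t-L_t(v_t)$. This sum therefore never exceeds one. Donsker--Varadhan and
\eqref{eq:gamma} give
\begin{equation}\label{eq:top}
\ex_{h\sim\rho_\eta}\sum_t\Big(S_t-\frac\eta{48}S_t^2\Big)\le
\frac{48\KL(\rho_\eta\|\pi)+96\LL(\eta\sqrt T)}\eta .
\end{equation}

Put $\tilde r_t=\lambda_t-L_t(f_t)$. Then
\[
S_t=\tilde r_t-L_t(h_t-f_t)-\sum_{\theta\ge\eta}y_t^\theta,
\]
and $S_t^2$ is at most three times the sum of the squares of these three terms.
For the second term, $\eta|h_t-f_t|\le1$ and \eqref{eq:L} give
\[
\frac\eta{16}L_t(h_t-f_t)^2\le\frac1{4\eta}m_t[\psi(\eta(h_t-f_t))].
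\]
For the third, Cauchy--Schwarz and $\sum_{\theta\ge\eta}8/\theta\le16/\eta$ give
\[
\frac\eta{16}\Big(\sum_{\theta\ge\eta}y_t^\theta\Big)^2
\le\sum_{\theta\ge\eta}\frac\theta8(y_t^\theta)^2 .
\]
With $\varphi(r)=r-\frac\eta{16}r^2$, inequality \eqref{eq:top} thus implies
\[
\sum_t\varphi(\tilde r_t)\le\Lambda(\rho_\eta)+\sum_{\theta\ge\eta}Y^\theta
+\frac{48F_\eta(\rho_\eta)+96\LL(\eta\sqrt T)}\eta .
\]
Apply Lemma~\ref{lem:link} with $(\rho,\rho')=(\rho_\theta,\rho_{2\theta})$ for
$\theta<\bar\theta$, and use $Y^\theta\le6/\theta$ for $\theta\ge\bar\theta$. The
terms in $\Lambda$ telescope, and
\[
\sum_t\varphi(\tilde r_t)\le\Lambda(\rho_{\bar\theta})
+72\sum_{\eta\le\theta\le\bar\theta}\frac{F_\theta(\rho_\theta)}\theta
+\frac{12+96\LL(\eta\sqrt T)}\eta .
\]

It remains to pass from $\tilde r_t$ to $r_t^f$. Since $f_t\in\A$,
\[
2\ge\tilde r_t=\mu_t[w_t-f_t]+\nu_t[f_t]-\inf_{a\in\A}\nu_t[a]-\tfrac1T
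\ge r_t^f-\tfrac1T .
\]
This also holds in the prediction setting, where $r_t^f\le\mu_t[w_t-f_t]$. On
$[-2,2]$ the function $\varphi$ is increasing and $2$-Lipschitz. Hence
$\sum_t\varphi(\tilde r_t)\ge R_T^f-\frac\eta{16}V_T^f-2$. The claim follows from
$\LL\ge1\ge\eta$.
\end{proof}

\subsection{From Learning Rates to the Entropy Integral}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:L} and \eqref{eq:huber},
\begin{equation}\label{eq:rem}
\Lambda(\rho)\le2\ex_{h\sim\rho}\sum_tm_t[|h_t-f_t|]
\le\frac{F_{\bar\theta}(\rho)+T}{\bar\theta}.
\end{equation}
Inserting this in Lemma~\ref{lem:chain} and minimizing over the $\rho_\theta$ and
over $\bar\theta$ proves \eqref{eq:sum}.

We turn to \eqref{eq:int}. If $\sigma<2\alpha$, then
$R_T^f\le(TV_T^f)^{1/2}\le2\alpha\sqrt T$. The case $\alpha=0$ follows by taking a
limit. So assume that $0<2\alpha\le\sigma$ and that the integral is finite. Let
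$\varepsilon_i=2^{-i}\sigma$ for $i=0,\dots,n$, where
$2\alpha\le\varepsilon_n<4\alpha$. Put $K_i=K_T^f(\varepsilon_i)\ge1$. Since
$K_T^f$ is nonincreasing,
\[
J:=\sum_{i=0}^n\varepsilon_i\sqrt{K_i}
\le2\int_\alpha^\sigma\sqrt{K_T^f(\varepsilon)}\,d\varepsilon .
\]
Define the increasing thresholds $\tau_i=\sqrt{K_i}/\varepsilon_i\ge T^{-1/2}$ for
$i\le n$, and $\tau_{n+1}=2\tau_n$. Let $\eta$ be the least element of $\E$ that
is at least $\min\{1,\tau_0\}$. Let $\bar\theta$ be the least element of $\E$ that
is at least $\tau_n$, or $\max\E$ if there is none. Then
$\eta\le\bar\theta<\tau_{n+1}$. Let $\rho_\theta$ be $\pi$ conditioned on the ball
around $f$ of radius $\varepsilon_i$ if $\tau_i\le\theta<\tau_{i+1}$, and of radius
$\sigma$ if $\theta<\tau_0$.

By \eqref{eq:ball} and geometric summation, the levels in $[\tau_i,\tau_{i+1})$
contribute at most $2\tau_{i+1}\varepsilon_i^2+2K_i/\tau_i$ to
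$\sum_\theta F_\theta(\rho_\theta)/\theta$. These contributions sum to $O(J)$. The
levels below $\tau_0$ contribute at most $2\tau_0\sigma^2+2K_0/\eta$. Moreover,
\[
\eta V_T^f\le2\tau_0\sigma^2\le2J,\qquad K_0/\eta\le K_0+J,
\]
and $\LL(xy)\le\LL(x)+\LL(y)$ gives
$\LL(\eta\sqrt T)\le\LL(\sqrt T/\sigma)+\LL(2\sqrt{K_0})=O(K_0)$.

Finally consider $\Lambda(\rho_{\bar\theta})$. If $\bar\theta\ge\tau_n$, the first
inequality in \eqref{eq:rem} and Cauchy--Schwarz bound it by
$2\varepsilon_n\sqrt T\le8\alpha\sqrt T$. Otherwise $\bar\theta>T/2$, and
\eqref{eq:rem} bounds it by $2$ plus the last term of the sum.
Lemma~\ref{lem:chain} now gives $R_T^f=O(\alpha\sqrt T+J+K_0)$.
\end{proof}

\subsection{From the Second-order Bound to Fast Rates}\label{sec:bern}

The last step is the exponential moment argument of \citet{KGE16}.

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Let $r=r_t^{f^*}$ and $m=\ex[r\mid\G_{t-1}]$. Then $m\in[0,1]$ and
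$\ex[r^2\mid\G_{t-1}]\le Bm^\kappa$. In the Hedge setting this follows from
Condition~\ref{cond} by Jensen's inequality for the square and for the
$\kappa$-th power. In the prediction setting it is an instance of the condition,
because given the past the prediction is a function of $x_t$.

Put $X_t=\eta(\frac\eta8r^2-r)$, so that $|X_t|\le\frac98\eta|r|$. As
$e^x\le1+x+x^2$ for $x\le\frac98$,
\[
\ex[e^{X_t}\mid\G_{t-1}]\le1-\eta m+2\eta^2Bm^\kappa\le e^{\eta\zeta(\eta)} .
\]
Multiplying over rounds shows that
$U=\frac\eta8V_T^{f^*}-R_T^{f^*}-T\zeta(\eta)$ satisfies $\ex e^{\eta U}\le1$. So
$\ex U\le0$, and $U\le\ln(1/\delta)/\eta$ with probability at least $1-\delta$.
Doubling \eqref{eq:sum} and subtracting $R_T^{f^*}$ gives
$R_T^{f^*}\le U+T\zeta(\eta)+220\,\Gamma_T^{f^*}(\eta)$.
\end{proof}

\section{Conclusion}

Multiplicative weights on pairs of experts carry out generic chaining online,
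without being given a cover or a metric. The resulting bound is second order, so
one algorithm has the optimal adversarial and Bernstein rates for nonparametric
classes. In the prediction setting, second-order bounds and stochastic fast rates
imply each other for every class, up to a sum over scales. The algorithm is
efficient in that setting for a moderate number of experts, but our priors for
general classes have very large support. Finding priors for which the links can be
computed quickly is a natural next problem.

\begin{thebibliography}{99}\small

\bibitem[Alon et al.(2021)]{ABDMNY21}
N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor and E.~Yogev. Adversarial
laws of large numbers and optimal regret in online classification. \emph{STOC},
2021.

\bibitem[Audibert and Bousquet(2007)]{AB07}
J.-Y. Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining
bounds. \emph{JMLR} 8, 2007.

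\bibitem[Bartlett and Mendelson(2006)]{BM06}
P.~Bartlett and S.~Mendelson. Empirical minimization. \emph{Probability Theory and
Related Fields} 135, 2006.

\bibitem[Ben-David et al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning.
\emph{COLT}, 2009.

\bibitem[Block et al.(2021)]{BDR21}
A.~Block, Y.~Dagan and A.~Rakhlin. Majorizing measures, sequential complexities,
and online learning. \emph{COLT}, 2021.

\bibitem[Cesa-Bianchi and Lugosi(1999)]{CBL99}
N.~Cesa-Bianchi and G.~Lugosi. On prediction of individual sequences. \emph{Annals
of Statistics} 27, 1999.

\bibitem[Cesa-Bianchi et al.(2007)]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for
prediction with expert advice. \emph{Machine Learning} 66, 2007.

\bibitem[Cesa-Bianchi et al.(2017)]{CGGG17}
N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile and S.~Gerchinovitz. Algorithmic chaining
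and the role of partial feedback in online nonparametric learning. \emph{COLT},
2017.

\bibitem[Cutkosky and Orabona(2018)]{CO18}
A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online
learning in Banach spaces. \emph{COLT}, 2018.

\bibitem[Daskalakis and Golowich(2022)]{DG22}
C.~Daskalakis and N.~Golowich. Fast rates for nonparametric online learning: from
realizability to learning in games. \emph{STOC}, 2022.

\bibitem[Di Gregorio et al.(2026)]{DDFS26}
S.~Di Gregorio, P.~D\"utting, F.~Fusco and C.~Schwiegelshohn. Profit maximization
in bilateral trade against a smooth adversary. arXiv:2605.12664, 2026.

\bibitem[van Erven and Koolen(2016)]{metagrad}
T.~van Erven and W.~M. Koolen. MetaGrad: multiple learning rates in online
learning. \emph{NIPS}, 2016.

\bibitem[Foster et al.(2015)]{FRS15}
D.~Foster, A.~Rakhlin and K.~Sridharan. Adaptive online learning. \emph{NIPS},
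2015.

\bibitem[Gaillard and Gerchinovitz(2015)]{GG15}
P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric
regression. \emph{COLT}, 2015.

\bibitem[Gaillard et al.(2014)]{GSE14}
P.~Gaillard, G.~Stoltz and T.~van Erven. A second-order bound with excess losses.
\emph{COLT}, 2014.

\bibitem[Koolen and van Erven(2015)]{squint}
W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and
combinatorial games. \emph{COLT}, 2015.

\bibitem[Koolen et al.(2016)]{KGE16}
W.~M. Koolen, P.~Gr\"unwald and T.~van Erven. Combining adversarial guarantees and
stochastic fast rates in online learning. \emph{NIPS}, 2016.

\bibitem[Liautaud et al.(2026)]{LGW26}
P.~Liautaud, P.~Gaillard and O.~Wintenberger. High-probability minimax adaptive
estimation in Besov spaces via online-to-batch. arXiv:2602.11747, 2026.

\bibitem[Littlestone(1988)]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: a new
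linear-threshold algorithm. \emph{Machine Learning} 2, 1988.

\bibitem[Rakhlin and Sridharan(2014)]{RS14}
A.~Rakhlin and K.~Sridharan. Online non-parametric regression. \emph{COLT}, 2014.

\bibitem[Rakhlin et al.(2015)]{RST15}
A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning via sequential
complexities. \emph{JMLR} 16, 2015.

\bibitem[Talagrand(1987)]{Tal87}
M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Mathematica} 159, 1987.

\bibitem[Tsybakov(2004)]{Tsy04}
A.~Tsybakov. Optimal aggregation of classifiers in statistical learning.
\emph{Annals of Statistics} 32, 2004.

\bibitem[Vovk(1998)]{Vovk98}
V.~Vovk. A game of prediction with expert advice. \emph{Journal of Computer and
System Sciences} 56, 1998.

\bibitem[Yang and Barron(1999)]{YB99}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of
convergence. \emph{Annals of Statistics} 27, 1999.

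\end{thebibliography}

\appendix

\section{Priors from Sequential Dimensions}\label{app:fat}

Our experts run a version of the algorithm of \citet{Lit88} and guess when to
correct it, as in \citet{BPS09}. Correcting at random times is the idea behind the
fractional covers of \citet{ABDMNY21} and \citet{BDR21}. We use a potential that
sums over scales; see \citet{DG22} for another multi-scale version of
Littlestone's algorithm.

\begin{proof}[Proof of Lemma~\ref{lem:fat}]
Fix $\alpha\in(0,1]$. For nonempty $S\subseteq\F$ let
$M(S)=\sum_{i\ge0}\fat_{2^i\alpha}(S)$, and put $M=M(\F)=P(\alpha)$. Given $x$,
split $S$ into the cells $S_c=\{g\in S:\lfloor g(x)/\alpha\rfloor=c\}$. Let
$c^*(S,x)$ maximize $M(S_c)$ over the nonempty cells. If $S_{c^*+n}$ is nonempty
and $|n|\ge2$, then
\begin{equation}\label{eq:drop}
M(S)-M(S_{c^*+n})\ge\tfrac12\log_2|n| .
\end{equation}
Indeed, the two cells are separated at $x$ by $(|n|-1)\alpha$. So whenever
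$2^i\le|n|-1$, one of them has a smaller value of $\fat_{2^i\alpha}$ than $S$;
otherwise joining their shattered trees at a root labelled $x$ would give a deeper
tree for $S$. There are at least $\log_2|n|$ such $i$. By the choice of $c^*$, the
cell $c^*+n$ bears at least half of the total decrease.

\emph{The prior.} An expert is a sequence of integers $n_1,\dots,n_T$. It starts
with $S=\F$. In round $t$ it computes $c^*=c^*(S,x_t)$ and predicts
$\alpha(c^*+n_t)$, projected onto $[0,1]$. If $n_t\ne0$ and $S_{c^*+n_t}$ is
nonempty, it replaces $S$ by that cell. Let $q=\min\{M/T,\frac14\}$. Under the
prior $\pi_\alpha$ the $n_t$ are independent. Each $n$ with $|n|\ge2$ has
probability $q/n^2$, and the remaining mass, at least $1-2q$, is on $0$.

\emph{The posterior.} Fix $f\in\F$ and the covariates, and generate an expert as
follows. In round $t$ let $n=\lfloor f_t/\alpha\rfloor-c^*$. Put
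$s_t=\min\{1,qn^2\}$ if $|n|\ge2$, and $s_t=0$ otherwise. Choose $n_t=n$ with
probability $s_t$, and $n_t=0$ otherwise. Call the resulting law $\rho$. Under
$\rho$ the set $S$ always contains $f$, so \eqref{eq:drop} gives
\[
\sum_{t:\,n_t\ne0}\log_2|n_t|\le2M,\qquad\text{and hence}\qquad
\ex_\rho\sum_ts_t\le2M .
\]
If $M=0$, then $|n|\le1$ in every round and the two estimates below are immediate.
So let $M>0$.

The conditional divergence in round $t$ is at most
\[
s_t\ln\frac{s_tn^2}q-\ln(1-2q)\le4s_t\ln|n|+4q,
\]
where the first term is absent if $s_t=0$. By the chain rule,
$\KL(\rho\|\pi_\alpha)\le8M\ln2+4qT\le10M$.

The error $|h_t-f_t|$ is at most $2\alpha$ unless $|n|\ge2$ and $n_t=0$. That case
can occur only if $s_t<1$, which forces $q=M/T$ and $n^2=s_t/q$. The squared error
is then at most $4\alpha^2n^2=4\alpha^2s_t/q$. Therefore
\[
\ex_\rho d_T(f,h)^2\le4\alpha^2T+8\alpha^2T=12\alpha^2T .
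\]

By Markov's inequality the ball $D$ of radius $5\alpha\sqrt T$ around $f$ has
$\rho(D)\ge\frac12$. By data processing,
$\KL(\rho\|\pi_\alpha)\ge-\rho(D)\ln\pi_\alpha(D)-\ln2$. So
$-\ln\pi_\alpha(D)\le20M+2\ln2$. Now mix the priors for $\alpha=2^{-i}$, $i\ge0$,
with weights $\frac1{(i+1)(i+2)}$. Given $\varepsilon$, use the component with
$\varepsilon/10<\alpha\sqrt T\le\varepsilon/5$.
\end{proof}

In the Hedge setting an expert must announce a whole function before it can be
corrected. A weighted potential pays for this.

\begin{lemma}\label{lem:fathedge}
In the Hedge setting, for each $\theta$ and $\alpha\in(0,1]$ there is a prior such
that, on every sequence and for every $f\in\F$,
\[
\Phi_T^f(\theta)\le12\theta^2\alpha^2T
+22\sum_{i\ge0}(1+2^i\alpha\theta)\fat_{2^i\alpha}(\F).
\]
\end{lemma}

\begin{proof}
Repeat the construction on the domain $\Z$ with
$M(S)=\sum_i(1+2^i\alpha\theta)\fat_{2^i\alpha}(S)$. The powers $2^i\le|n|-1$ sum
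to at least $|n|-1$, so the decrease in \eqref{eq:drop} is now at least
$\frac12\big(\log_2|n|+\alpha\theta(|n|-1)\big)$.

The expert announces $h_t(z)=\alpha c^*(S,z)$. It also carries independent uniform
seeds, which have the same law under the prior and the posterior. After round $t$
it uses its $t$-th seed to draw a point $z$ from $m_t$, and updates $S$ with $z$ in
place of $x_t$. Under the posterior, $n_t$ is chosen as before, given $z$. The
divergence is again at most $10M$, and
\[
\ex_\rho m_t[\psi(\theta(h_t-f))]=\ex_\rho\psi(\theta(h_t(z)-f(z))).
\]
Rounds with $n_t=0$ contribute at most $12\theta^2\alpha^2T$ in expectation, as
before. A round with $n_t\ne0$ contributes at most
$2\theta\alpha(|n_t|+1)\le6\theta\alpha(|n_t|-1)$, and these terms sum to at most
$12M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

\paragraph{Upper bounds.}
We first find a prior with
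\begin{equation}\label{eq:phipoly}
\Phi_T^f(\theta)=O\Big((T\theta^2)^{\frac p{p+2}}+\theta\ln T\Big)
\qquad\text{for all }f\in\F,\ \theta\le T^{1/p}.
\end{equation}
Let $\alpha=(T\theta^2)^{-1/(p+2)}$. Then $\alpha\le1$, $\alpha\theta\le1$ and
$\theta^2\alpha^2T=\alpha^{-p}$. In the prediction setting, \eqref{eq:phipoly}
follows from Lemma~\ref{lem:fat} and \eqref{eq:ball} with
$\varepsilon=\alpha\sqrt T$. In the Hedge setting, mix the priors of
Lemma~\ref{lem:fathedge} with weights at least $\gamma(\theta)$. Since
$\fat_\beta=0$ for $\beta>1$, the sum in that lemma is
$O(\alpha^{-p}+\theta\alpha^{1-p}+\theta\ln(e/\alpha))$. Together with
\eqref{eq:gamma} this gives \eqref{eq:phipoly}.

Let $\bar\theta$ be the largest element of $\E$ not exceeding $T^{1/p}$. Then
$T/\bar\theta\le2\max\{1,T^{1-1/p}\}$. The terms $\theta\ln T$ contribute
$O(\ln^2T)$ to $\Gamma_T^f$. The terms $(T\theta^2)^{p/(p+2)}/\theta$ form a
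geometric sequence.

If $p>2$, the sequence increases and its last term is $O(T^{1-1/p})$. Then
\eqref{eq:sum} with $\eta=\min\E$ and $V_T^f\le T$ proves part~1.

If $p<2$, the sequence decreases and $1-\frac1p<\frac p{p+2}$. Hence
\begin{equation}\label{eq:gammapoly}
\Gamma_T^f(\eta)=O\Big(T^{\frac p{p+2}}\eta^{-\frac{2-p}{2+p}}\Big)
\qquad\text{for all }\eta .
\end{equation}
Again $\eta=\min\E$ proves part~1. For part~2 let $D=4-2\kappa+\kappa p$ and apply
Theorem~\ref{thm:stoch}. If $\kappa<1$, round $T^{-2(1-\kappa)/D}$ up to an
element $\eta$ of $\E$. Both \eqref{eq:gammapoly} and $T\zeta(\eta)$ are then
$O(T^{1-2/D})$. For the bound in probability we may assume $\ln(1/\delta)\le T$,
and we round up the larger of this value and
$(\ln(1/\delta)/T)^{(1-\kappa)/(2-\kappa)}$. If $\kappa=1$, take the largest
$\eta\le\min\{1,\frac1{2B}\}$. It exists unless $T$ is bounded in terms of $B$, in
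which case the claim is trivial.

\paragraph{Lower bounds.}
We use Assouad's method. If $p<2$, let $\alpha=T^{-\kappa/D}$ and
$N=\lceil\alpha^{-p}\rceil$. If $p>2$, let $\alpha=T^{-1/p}$ and $N=T$. Put
$b=\frac13\sqrt{N/T}\le\frac13$. In both cases
\[
N\le2\alpha^{-p},\qquad\alpha^{2-\kappa}\le(3b)^\kappa .
\]
Let $\X=\{1,\dots,N\}$ and $\F=\{0,\alpha\}^\X$, with the absolute loss. Both $\F$
and its class of loss functions have at most $2^N$ elements and diameter at most
$\alpha$. So both satisfy $\fat_\beta\le2\beta^{-p}$. Draw $x_t$ uniformly. Let
$y_t\in\{0,\alpha\}$ equal $f^*(x_t)$ with probability $(1+b)/2$.

Given $x_t$, consider a prediction at distance $u$ from $f^*(x_t)$. Its squared
excess loss is at most $u^2$, and its expected excess loss $m$ is at least
$\max\{bu,u-\alpha\}$. If $u\le2\alpha$, then
$u^2\le4\alpha^{2-\kappa}u^\kappa\le12m^\kappa$. Otherwise
$u^2\le u^\kappa\le2m^\kappa$. Averaging over $x_t$ with Jensen's inequality shows
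that the data are $(12,\kappa)$-Bernstein in both settings.

Draw $f^*$ uniformly from $\F$. Condition on $x_t$ and on the values of $f^*$ at
all other points. The two possible laws of the past have divergence at most
$\frac TNb\ln\frac{1+b}{1-b}\le\frac13$. By Pinsker's inequality their total
variation distance is at most $\frac12$. The expected excess losses of any
prediction under the two values of $f^*(x_t)$ sum to at least $b\alpha$. So every
learner in the prediction setting has expected regret at least $Tb\alpha/4$. By
convexity of the loss, so does every learner in the Hedge setting. This is at
least $T^{1-2/D}/12$ for $p<2$, and it equals $T^{1-1/p}/12$ for $p>2$. The case
$\kappa=0$ gives the lower bounds for part~1. \qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

The proof uses the link between cumulative risk and code length \citep{YB99}. For
a standard Laplace variable $\xi$, direct integration gives
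\[
\chi(s):=|s|-1+e^{-|s|}=\ex|\xi+s|-\ex|\xi|
=\KL(\text{law of }\xi+s\,\|\,\text{law of }\xi).
\]
Hence a learner $E$ with predictions $a_t$ has
\begin{equation}\label{eq:risk}
\theta\Risk_\theta(E;x,f)=\ex\sum_t\chi(\theta(a_t-f_t)).
\end{equation}
We also have $\psi\le3\chi$. For $0\le s\le1$ this follows from
$\chi(s)\ge s^2/2-s^3/6$. For $s>1$ it follows from
$3\chi(s)-\psi(s)=s-2+3e^{-s}\ge\ln3-1$. In particular, for $|u|\le1$,
\begin{equation}\label{eq:locbern}
\chi(\theta u)/\theta\ge\tfrac13\min\{\theta,1\}\,u^2,
\end{equation}
which gives the Bernstein condition claimed for the location model.

\paragraph{The prior.}
An expert consists of a level $\theta$, a vector $\xi\in\mathbb R^T$, and the
random seed of $E_\theta$ if it has one. It runs $E_\theta$ on the true covariates
and on labels of its own making: if $E_\theta$ predicts $h_t$, the expert announces
$h_t$ and returns the label $h_t+\xi_t/\theta$ to $E_\theta$. Under $\pi$, level
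$\theta$ has probability at least $\gamma(\theta)$ and the $\xi_t$ are independent
standard Laplace variables.

Fix $x$, $f$ and $\theta$. Let $\rho$ choose this level, leave the law of the seed
unchanged, and draw each $\xi_t$, given the earlier ones, from the Laplace law
centred at $\theta(f_t-h_t)$. Under $\rho$ the labels given to $E_\theta$ follow
exactly the location model for $f$. By the chain rule, \eqref{eq:gamma} and
\eqref{eq:risk},
\[
\KL(\rho\|\pi)\le2\LL(\theta\sqrt T)+\theta\Risk_\theta(E_\theta;x,f).
\]
Since $\psi\le3\chi$, it follows that
\[
\Phi_T^f(\theta)\le4\theta\Risk_\theta(E_\theta;x,f)+2\LL(\theta\sqrt T).
\]
Take $\bar\theta=\max\E$, so that $T/\bar\theta\le2$. As
$\LL(2^kx)\le\LL(x)+k$, we have
$\sum_{\theta\ge\eta}2\LL(\theta\sqrt T)/\theta\le8\LL(\eta\sqrt T)/\eta$. This
proves \eqref{eq:converse}.

\paragraph{The minimax values.}
For the upper bound in \eqref{eq:sandwich}, choose each $E_\theta$ with worst-case
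risk at most $\Risk_\theta(\F)+1/\theta$, and combine \eqref{eq:converse} with
\eqref{eq:sum}.

For the lower bound, suppose that a learner $E$ guarantees
$R_T^f-\frac\eta{16}V_T^f\le G$ for all sequences and all $f\in\F$. Run it in the
location model at a level $\theta\ge\eta$. By \eqref{eq:risk} and
\eqref{eq:locbern},
\[
\ex[V_T^f]\le\ex\sum_t(a_t-f_t)^2\le\frac3\eta\Risk_\theta(E;x,f).
\]
Taking expectations in the guarantee gives
$\frac{13}{16}\Risk_\theta(E;x,f)\le G$ for all $x$ and $f\in\F$. Hence
$\Risk_\theta(\F)\le2\Val_\eta(\F)$. \qed

\end{document}
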